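\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sech}{sech}
\newcommand{\ez}{\mathbf{e}_3}

\title{Nudging with model errors for weak solutions\\ of the $3d$ Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nudging can compensate for a term missing from a flow model. In $3d$, \c{C}{\i}b{\i}k, Fang, Layton and Siddiqua bounded the resulting error by $\mathcal O(\chi^{-1/2})$, provided the nudged solution is strong and the nudging parameter $\chi$ dominates the fourth power of its $H^1$ norm. We remove both hypotheses. The domain is bounded and convex, and the data are an $L^2$ projection at a resolution $H$ with $\chi H^2\lesssim\nu$. For every finite-energy weak solution and every Leray--Hopf nudged solution, the time average of the $L^2$ error is $\mathcal O(\chi^{-3/4})$, of which the missing term contributes $\mathcal O(\chi^{-1})$, Theorem \ref{main}. When the missing term is bounded in $L^2$, we find the exact worst-case rate, over data bounded in the energy norms, in every $L^r(0,T;L^2)$, $1\le r<\infty$. It is $\chi^{-3/4}$ for $r=1$ and $\chi^{-2/5}$ for $r=2$. Under the original hypotheses the pointwise rate improves to $\mathcal O(\chi^{-1})$.
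\end{abstract}

\section{Introduction}
A forecast is computed from a model that omits part of the physics, and observations are used to limit the damage. Nudging does this by relaxing the computed velocity toward the observed one. Its error analysis for three-dimensional flows normally assumes more regularity than energy estimates provide. This paper determines how accurate nudging is when only energy bounds are available.

Let the true velocity satisfy the Navier--Stokes equations (NSE)
\begin{equation}\label{true}
u_t+u\cdot\nabla u-\nu\Delta u+\nabla p+g=f,\qquad \nabla\cdot u=0,
\end{equation}
where $g$ is the term missing from the model. The main example is $g=\omega R(u)$, with $\omega\ge 0$ and $R$ Lipschitz on $L^2$ with constant $q_0$, as for a Coriolis force. Given observations $I_Hu$ at resolution $H$ and a parameter $\chi>0$, the nudged velocity satisfies
\begin{equation}\label{nudged}
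v_t+v\cdot\nabla v-\nu\Delta v+\nabla\lambda-\chi I_H(u-v)=f,\qquad\nabla\cdot v=0.
\end{equation}
Both problems are posed in a bounded convex domain $\Omega$, with no-slip boundary conditions and initial values $u_0$, $v_0$. The error is $e=u-v$.

\c{C}{\i}b{\i}k, Fang, Layton and Siddiqua \cite[Theorem 3.2]{CFLS} suppose that $v$ is a strong solution and that, on a time interval $[t_n,t_{n+1}]$,
\begin{equation}\label{oldcond}
\chi-\omega q_0-\tfrac{2048}{19683}\nu^{-3}\|\nabla v\|^4_{L^\infty(t_n,t_{n+1};L^2)}\ge\tfrac12\alpha\chi,\qquad 2(C_1H)^2\chi<\nu .
\end{equation}
Here $0<\alpha<1$ and $C_1$ is the approximation constant of $I_H$. Their conclusion is
\begin{equation}\label{oldbound}
\|e(t_{n+1})\|^2\le\exp\{-\alpha\chi(t_{n+1}-t_n)\}\|e(t_n)\|^2+\chi^{-1}\alpha^{-1}\omega^2\overline R^2,
\end{equation}
where $\overline R$ is the smaller of the $L^\infty(L^2)$ norms of $R(u)$ and $R(v)$. Since $v$ depends on $\chi$, energy estimates do not show that the first condition in \eqref{oldcond} can be met. They ask whether $\nabla v\in L^\infty(L^2)$ can be relaxed to $L^4(L^2)$ in $3d$ and to $L^2(L^2)$ in $2d$.

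Section \ref{sec:weak} drops both the regularity assumption and the first condition in \eqref{oldcond}. The second condition is kept, so that $H\to0$ as $\chi\to\infty$, as in \cite{CFLS}. Let $u$ be any finite-energy weak solution, $v$ any Leray--Hopf solution, and $g\in L^\infty(0,T;L^2)$. Theorem \ref{main} gives
\begin{equation}\label{rates}
\|e\|_{L^r(0,T;L^2)}=\mathcal O(\chi^{-\gamma(r)}),\qquad
\gamma(r)=\begin{cases}\dfrac14+\dfrac1{2r},&1\le r\le\dfrac65,\\[2mm] \dfrac4{5r},&\dfrac65\le r<\infty.\end{cases}
\end{equation}
The constant depends on $u$ and $v$ only through $\|v_0\|$ and the energy norms of $u$. For $r<8/5$ this rate is better than $\chi^{-1/2}$.

Section \ref{sec:strong} treats the error at individual times. It covers the two regularity classes asked for in \cite{CFLS}, and under \eqref{oldcond} it improves the rate from $\chi^{-1/2}$ to $\chi^{-1}$. Section \ref{sec:sharp} proves that no exponent in \eqref{rates} can be increased uniformly over bounded data, even if the whole velocity is observed. In the examples, which depend on $\chi$, a small vortex moves too fast for the nudged solution to pick it up.

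\subsection{Related Work}
The analysis of \eqref{nudged} for general $I_H$ starts with Azouani, Olson and Titi \cite{AOT}, in $2d$ and with an exact model. The closest $3d$ result is due to Biswas and Price \cite{BP}. With an exact model, they prove exponential tracking of Leray--Hopf solutions obtained as Galerkin limits, under a condition on the observations. That condition makes $v$ regular and does not follow from the energy bounds. Time-integrated conditions on $\nabla v$ are used, again without model error, in \cite{CFLS0}. For compressible flow, Feireisl \cite{Fe} allows a very weak nudged solution and compares it, by relative energy, with a regular observed solution.

Error bounds for an inexact model were proved for a wrong viscosity by Carlson, Hudson and Larios \cite{CHL}, for the Voigt model by Chen, Farhat and Lunasin \cite{CFL}, and for an eddy viscosity model by Larios, Pakzad and White \cite{LPW}. These concern regular $2d$ flows. Li and Sanz-Alonso \cite{LS} and Newey and Whitehead \cite{NW} treat finite-dimensional systems. Arbitrarily large nudging parameters are allowed in \cite{GNT,DLR}. We know of no earlier convergence rate for \eqref{nudged} that holds for all weak solutions in $3d$.

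Several ideas below are borrowed. Section \ref{sec:weak} uses relative energy, with a cutoff scale that varies in time and is controlled by the dissipation. This is in the spirit of the determining wavenumber of Cheskidov, Dai and Kavlie \cite{CDK}. Section \ref{sec:strong} uses only Serrin's weak--strong argument \cite{Se} and Gronwall's inequality. Section \ref{sec:sharp} uses Hill's vortex \cite{Hi}, the commutator estimate of Constantin, E and Titi \cite{CET}, and the maximum principle for axisymmetric flow \cite{UY}. Titi and Victor \cite{TV} give examples of a different failure of nudging, caused by unobserved modes in non-dissipative systems.

\section{Notation and Preliminaries}
The dimension is $d=3$, except in Section \ref{sec:strong}, where $d=2$ is also allowed. We choose the origin so that $B(0,\rho_0)\subset\Omega\subset B(0,L)$. The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$, and the latter also denotes duality pairings. The norm $\|\cdot\|_{-1}$ is dual to $\|\nabla\cdot\|$ on $H^1_0(\Omega)^d$. Let $\mathcal V$ be the set of smooth divergence-free fields with compact support in $\Omega$. Its closures in $L^2$, $H^1$ and $H^3$ are $L^2_\sigma$, $V$ and $V_3$. Their elements are extended by zero outside $\Omega$. We write $j_\delta$ for a standard radial mollifier supported in $B(0,\delta)$. The form $b(u,v,w)=(u\cdot\nabla v,w)$ satisfies $b(u,v,w)=-b(u,w,v)$ on $V$.

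Throughout, $f\in L^2(0,T;H^{-1})$ and $g\in L^1(0,T;L^2)$. Each of \eqref{true}, \eqref{nudged} is the NSE with a force $F$, namely $F=f-g$ or $F=f+\chi I_He$. A (finite-energy) \emph{weak solution} is a field $z\in L^\infty(0,T;L^2_\sigma)\cap L^2(0,T;V)$, weakly continuous in $L^2$, with
\[
\tfrac{d}{dt}(z,\phi)+b(z,z,\phi)+\nu(\nabla z,\nabla\phi)=(F,\phi)\qquad\text{for all }\phi\in V .
\]
A time $s$ is \emph{admissible} for $z$ if
\[
\tfrac12\|z(t)\|^2+\nu\int_s^t\|\nabla z\|^2\le\tfrac12\|z(s)\|^2+\int_s^t(F,z)\qquad\text{for all }t\in[s,T].
\]
A weak solution is \emph{Leray--Hopf} if $s=0$ and almost every $s>0$ are admissible. The Galerkin method \cite{Te} gives Leray--Hopf solutions of the NSE for every initial value in $L^2_\sigma$. It applies unchanged to \eqref{nudged}, because the term $\chi I_Hv$ is linear, bounded and dissipative.

We use the Ladyzhenskaya inequalities on $H^1_0$, with the constants quoted in \cite{CFLS}:
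\begin{equation}\label{lady}
\|\phi\|_{L^4}^2\le\sqrt2\,\|\phi\|\|\nabla\phi\|\quad(d=2),\qquad
\|\phi\|_{L^4}^2\le\tfrac{16}{27}\|\phi\|^{1/2}\|\nabla\phi\|^{3/2}\quad(d=3).
\end{equation}

An inequality $y'\le\Phi$ on $[s,t_1]$ will mean that $y(t)\le y(\sigma)+\int_\sigma^t\Phi$ holds for $\sigma=s$ and for almost every $\sigma>s$, in each case for all $t\in[\sigma,t_1]$.

\begin{lemma}[A Gronwall lemma]\label{gron}
Let $y\ge0$ be bounded and measurable, and let $a,h,k$ be integrable with $h,k\ge0$. Suppose $y'\le-2ay+2h\sqrt y+k$ on $[s,t_1]$. With $\mathcal E(\sigma,t)=\exp(-\int_\sigma^ta)$,
\[
\sqrt{y(t)}\le\mathcal E(s,t)\sqrt{y(s)}+\int_s^t\mathcal E(\sigma,t)h\,d\sigma+\Big(\int_s^t\mathcal E(\sigma,t)^2k\,d\sigma\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $t$ and let $\Phi=-2ay+2h\sqrt y+k$. The function $y-\int_s^{\,\cdot}\Phi$ is nonincreasing on a subset of $[s,t]$ of full measure that contains both endpoints. We may therefore integrate by parts against $m=\mathcal E(s,\cdot)^{-2}$. For $\tau\le t$ and $\varepsilon>0$ this gives
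\[
(my)(\tau)\le Y(\tau):=\varepsilon+y(s)+\int_s^tmk+2\int_s^\tau\sqrt m\,h\sqrt{my}.
\]
Hence $(\sqrt Y)'\le\sqrt m\,h$. Integrate, let $\varepsilon\to0$ and divide by $\sqrt{m(t)}$.
\end{proof}

The next lemma provides a filter of width $\ell$ that preserves incompressibility and the boundary condition. It is used only in the analysis and is unrelated to $I_H$.

\begin{lemma}[A smoothing projection]\label{proj}
For every $\ell>0$ there is an orthogonal projection $P$ of $L^2_\sigma$ onto a finite-dimensional subspace of $V_3$ such that, with $Q=I-P$ and for all $\phi\in V$,
\begin{gather*}
\|Q\phi\|\le C_0\ell\|\nabla\phi\|,\qquad\|\nabla P\phi\|\le C_0\|\nabla\phi\|,\qquad\|P\phi\|_{L^3}\le C_0\ell^{-1/2}\|\phi\|,\\
\|P\phi\|_{L^\infty}\le C_0\ell^{-1/2}\|\nabla\phi\|,\qquad\|\nabla P\phi\|_{L^\infty}\le C_0\ell^{-3/2}\|\nabla\phi\|.
\end{gather*}
The constant $C_0\ge1$ depends only on $L/\rho_0$.
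\end{lemma}
\begin{proof}
We first find $\phi_\ell\in\mathcal V$ with
\begin{equation}\label{approx}
\ell^{-1}\|\phi-\phi_\ell\|+\|\nabla\phi_\ell\|+\ell^2\|\nabla^3\phi_\ell\|\le C\|\nabla\phi\|.
\end{equation}
If $\ell>\rho_0$, take $\phi_\ell=0$ and use the Poincar\'e inequality. Otherwise put $\sigma=1+\ell/\rho_0\le2$. The field $\phi(\sigma x)$ is divergence free. By convexity, its support has distance at least $\rho_0(1-1/\sigma)\ge\ell/2$ from $\partial\Omega$. Also $\phi(\sigma x)-\phi(x)=\int_1^\sigma x\cdot\nabla\phi(sx)\,ds$ has norm at most $(\sigma-1)L\|\nabla\phi\|$. Thus $\phi_\ell=j_{\ell/4}*\phi(\sigma\,\cdot)$ satisfies \eqref{approx}.

The space $V_3$ embeds densely and compactly in $L^2_\sigma$. So the form $(\nabla^3\phi,\nabla^3\psi)$ on $V_3$ has an orthonormal eigenbasis in $L^2_\sigma$. Let $P$ project onto the eigenfunctions with eigenvalue at most $\ell^{-6}$. Then $P$ and $Q$ do not increase $\|\nabla^3\cdot\|$, and
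\[
\|\nabla^3P\psi\|\le\ell^{-3}\|\psi\|\quad(\psi\in L^2_\sigma),\qquad\|Q\psi\|\le\ell^3\|\nabla^3\psi\|\quad(\psi\in V_3).
\]
By \eqref{approx}, the field $\psi=P\phi-\phi_\ell=P(\phi-\phi_\ell)-Q\phi_\ell$ satisfies $\|\psi\|\le C\ell\|\nabla\phi\|$ and $\|\nabla^3\psi\|\le C\ell^{-2}\|\nabla\phi\|$. Hence $\|\nabla\psi\|\le\|\psi\|^{2/3}\|\nabla^3\psi\|^{1/3}\le C\|\nabla\phi\|$. This proves the first two estimates, and also $\|\nabla^3P\phi\|\le C\ell^{-2}\|\nabla\phi\|$. The other three follow by applying to $P\phi$ the Gagliardo--Nirenberg inequalities on $\mathbb R^3$,
\begin{gather*}
\|\psi\|_{L^3}\le C\|\psi\|^{5/6}\|\nabla^3\psi\|^{1/6},\qquad
\|\psi\|_{L^\infty}\le C\|\nabla\psi\|^{3/4}\|\nabla^3\psi\|^{1/4},\\
\|\nabla\psi\|_{L^\infty}\le C\|\nabla\psi\|^{1/4}\|\nabla^3\psi\|^{3/4}.\qedhere
\end{gather*}
\end{proof}

\section{Correction of model error for weak solutions}\label{sec:weak}
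This section estimates $e$ under the following three assumptions.

\medskip
\noindent A1 Observations: $I_H$ is an orthogonal projection in $L^2(\Omega)^d$, and
\[
\|\phi-I_H\phi\|\le C_1H\|\nabla\phi\|\qquad\text{for all }\phi\in H^1_0(\Omega)^d.
\]
A2 Solutions: $u$ is a weak solution of \eqref{true} and $v$ is a Leray--Hopf solution of \eqref{nudged}.

\medskip
\noindent A3 Resolution: $2(C_1H)^2\chi\le\nu$.

\medskip
The estimate involves two quantities, neither of which depends on $\chi$ or $H$:
\begin{gather*}
M=\|v_0\|+2\|u\|_{L^\infty(0,T;L^2)}+\nu^{-1/2}\|f\|_{L^2(0,T;H^{-1})},\\
\mathcal D=\int_0^T\big(\nu\|\nabla u\|^2+\nu^{-1}\|f\|_{-1}^2\big)\,dt .
\end{gather*}

\begin{remark}
No lower bound on $\chi$ is imposed. Neither solution need be unique, and $u$ need not satisfy an energy inequality. If $u$ is Leray--Hopf and $(g,u)=0$, as for a Coriolis force, then
\[
\|u(t)\|^2+\nu\int_0^t\|\nabla u\|^2\le\|u_0\|^2+\nu^{-1}\int_0^t\|f\|_{-1}^2 ,
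\]
so $M$ and $\mathcal D$ are bounded by the data. If $g=\omega R(u)$ with $R$ Lipschitz, then $g\in L^\infty(0,T;L^2)$.
\end{remark}

The error bound has three parts. They come from the initial layer, from the missing term, and from the possible roughness of the flow.

\begin{theorem}\label{main}
Suppose $d=3$ and A1, A2, A3 hold. There is a constant $C$, depending only on $L/\rho_0$, such that for $1\le r\le6/5$
\begin{equation}\label{est1}
\|e\|_{L^r(0,T;L^2)}\le C\Big(M\chi^{-\frac1r}+\chi^{-1}\|g\|_{L^r(0,T;L^2)}+\nu^{\frac54-\frac5{2r}}\,\mathcal D^{\frac1r}\,\chi^{-\frac14-\frac1{2r}}\Big),
\end{equation}
and for $6/5\le r<\infty$
\begin{equation}\label{est2}
\int_0^T\|e\|^r\,dt\le CM^{r-\frac65}\Big(M^{\frac65}\chi^{-1}+\chi^{-\frac65}\int_0^T\|g\|^{\frac65}\,dt+\nu^{-1}\mathcal D\,\chi^{-\frac45}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We derive two estimates on time windows of length $7/\chi$. The first is efficient when the dissipation in the window is large, the second when it is small.

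\medskip
\noindent\emph{Step 1: scaling and stability.}
Measure length in units of $(\nu/\chi)^{1/2}$, time in units of $1/\chi$ and velocity in units of $(\nu\chi)^{1/2}$. This makes $\nu=\chi=1$ and preserves A1--A3 and $L/\rho_0$. With $\eta=\nu^{5/4}\chi^{-1/4}$, the quantities $\|e\|$, $M$, $\|g\|$, $\mathcal D$ are divided by $\eta$, $\eta$, $\eta\chi$, $\eta^2$, respectively. So \eqref{est1} is equivalent to
\begin{equation}\label{scaled}
\|e\|_{L^r(0,T;L^2)}\le C\big(M+\|g\|_{L^r(0,T;L^2)}+\mathcal D^{1/r}\big)\qquad\text{when }\nu=\chi=1,
\end{equation}
and we work in these units. By A1 and A3, $\|\phi\|^2\le\|I_H\phi\|^2+\frac12\|\nabla\phi\|^2$, that is,
\begin{equation}\label{coerc}
\|\nabla\phi\|^2+\|I_H\phi\|^2\ge\tfrac12\|\nabla\phi\|^2+\|\phi\|^2\qquad(\phi\in V).
\end{equation}
The energy inequality for $v$ therefore gives $(\|v\|^2)'\le-2\|v\|^2+2\|u\|\|v\|+\|f\|_{-1}^2$. By Lemma \ref{gron} and the triangle inequality,
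\begin{equation}\label{stab}
\|e(t)\|\le M\qquad(0\le t\le T).
\end{equation}
In particular \eqref{est2} follows from \eqref{est1} with $r=6/5$, since $\|e\|^r\le M^{r-6/5}\|e\|^{6/5}$.

Fix $r\in[1,6/5]$. For integers $n\ge0$ let $J_n=[n,n+1]\cap[0,T]$ and $X_n=\|e\|_{L^r(J_n;L^2)}$. If $n+6<T$, put $t_1=\min\{n+7,T\}$ and
\begin{gather*}
D_n=\int_n^{t_1}\big(\|\nabla u\|^2+\|f\|_{-1}^2\big),\qquad G_n=\int_n^{t_1}\|g\|,\\
Z_n=D_n^{1/2}+D_n^{5/6},\qquad Y_n=X_n+G_n+Z_n .
\end{gather*}
By Chebyshev's inequality there is a time $s\in J_n$, admissible for $v$, with $u(s)\in V$ and
\begin{equation}\label{goodtime}
\|e(s)\|\le3X_n,\qquad\|\nabla u(s)\|^2\le3D_n .
\end{equation}

\medskip
\noindent\emph{Step 2: comparison with a filtered solution.}
Take $P$ from Lemma \ref{proj} with
\[
\ell^3=1+7C_0^2D_n ,
\]
and put $w=v-Pu$, so that $e=Qu-w$. This choice of $\ell$ gives
\begin{equation}\label{ell}
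C_0\ell^{-3/2}\int_n^{t_1}\|\nabla u\|\le1,\qquad\ell D_n^{1/2}+\ell^{-1/2}D_n\le CZ_n .
\end{equation}
Since $P$ has finite rank, $Pu$ and $Pv$ are absolutely continuous in time. In the identity $\frac12\|w\|^2=\frac12\|v\|^2-(Pv,Pu)+\frac12\|Pu\|^2$ we may thus differentiate the last two terms, which gives $-(v_t,Pu)-(u_t,Pw)$. We use the energy inequality for $v$, equation \eqref{nudged} tested with $Pu$, and equation \eqref{true} tested with $Pw$. On $[s,t_1]$ we obtain
\begin{align*}
\tfrac12(\|w\|^2)'\le{}&-(\nabla v,\nabla w)+(\nabla u,\nabla Pw)+(f,Qw)+(g,Pw)\\
&+(I_He,w)+b(v,v,Pu)+b(u,u,Pw).
\end{align*}
By skew-symmetry, $b(v,v,Pu)=-b(v,Pu,w)$. Substituting $v=w+Pu$ and $e=Qu-w$,
\begin{align*}
\tfrac12(\|w\|^2)'+\|\nabla w\|^2+\|I_Hw\|^2\le{}&-(\nabla Pu,\nabla w)+(\nabla u,\nabla Pw)+(f,Qw)\\
&+(g,Pw)+(I_HQu,w)\\
&-b(w,Pu,w)-b(Pu,Pu,w)+b(u,u,Pw).
\end{align*}
We bound the right side by Lemma \ref{proj}. Its first line is at most
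\[
C(\|\nabla u\|+\|f\|_{-1})\|\nabla w\|\le\tfrac14\|\nabla w\|^2+C(\|\nabla u\|^2+\|f\|_{-1}^2).
\]
Its second line is at most $(\|g\|+C_0\ell\|\nabla u\|)\|w\|$. For the third line,
\begin{align*}
|b(w,Pu,w)|&\le C_0\ell^{-3/2}\|\nabla u\|\|w\|^2,\\
|b(Pu,Pu,w)|&\le\|Pu\|_{L^\infty}\|\nabla Pu\|\|w\|\le C\ell^{-1/2}\|\nabla u\|^2\|w\|,\\
|b(u,u,Pw)|&\le\|u\|_{L^6}\|\nabla u\|\|Pw\|_{L^3}\le C\ell^{-1/2}\|\nabla u\|^2\|w\|.
\end{align*}
Together with \eqref{coerc}, these give
\begin{equation}\label{rel}
(\|w\|^2)'+\tfrac12\|\nabla w\|^2\le-2\big(1-C_0\ell^{-3/2}\|\nabla u\|\big)\|w\|^2+2h\|w\|+k,
\end{equation}
where $h=\|g\|+C\ell\|\nabla u\|+C\ell^{-1/2}\|\nabla u\|^2$ and $k=C(\|\nabla u\|^2+\|f\|_{-1}^2)$. By \eqref{goodtime} and \eqref{ell},
\[
\|w(s)\|\le3X_n+CZ_n,\qquad\int_s^{t_1}h\le G_n+CZ_n,\qquad\int_s^{t_1}k\le CZ_n^2 .
\]
Lemma \ref{gron} applies with $\mathcal E(\sigma,t)\le\exp\{1-(t-\sigma)\}$ and yields
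\begin{equation}\label{wbound}
\|w(t)\|\le3\exp\{1-(t-s)\}X_n+C(G_n+Z_n)\qquad(s\le t\le t_1).
\end{equation}
On $J_{n+6}$ we have $t-s\ge5$, and $3\exp(-4)<1/8$. Also $\|Qu\|_{L^2(n,t_1;L^2)}\le C_0\ell D_n^{1/2}\le CZ_n$. Hence, for a constant $C_*$,
\begin{equation}\label{first}
X_{n+6}\le\tfrac18X_n+C_*(G_n+Z_n).
\end{equation}
Integrating \eqref{rel} and using \eqref{wbound} gives $\int_s^{t_1}\|\nabla w\|^2\le CY_n^2$. Therefore
\begin{equation}\label{window}
\int_s^{t_1}\big(\|e\|^2+\|\nabla u\|^2+\|\nabla v\|^2\big)\le CY_n^2 .
\end{equation}

\medskip
\noindent\emph{Step 3: a quadratic estimate.}
Let $\mathcal L$ be the self-adjoint operator in $L^2_\sigma$ defined by the form $(\nabla\phi,\nabla\psi)+(I_H\phi,I_H\psi)$ on $V$. It has compact resolvent, and $\mathcal L\ge1$ by \eqref{coerc}. Since $\|\nabla\phi\|\le\|\mathcal L^{1/2}\phi\|$, the spectral theorem and duality give
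\[
\|\exp(-t\mathcal L)\psi\|\le t^{-1/2}\|\psi\|_{V'},
\]
where $V$ is normed by $\|\nabla\cdot\|$. The force $f$ cancels in the error equation, which reads $e_t+\mathcal Le=-g-N$ in $V'$, with $(N,\phi)=b(e,u,\phi)-b(v,\phi,e)$. By the H\"older and Sobolev inequalities,
\[
\|N\|_{V'}\le C(\|\nabla u\|+\|\nabla v\|)\|e\|_{L^3}\le C\big(\|e\|^2+\|\nabla u\|^2+\|\nabla v\|^2\big).
\]
Duhamel's formula holds, as one sees by testing with the eigenfunctions of $\mathcal L$. It gives
\[
\|e(t)\|\le\exp\{-(t-s)\}\|e(s)\|+G_n+\int_s^t(t-\sigma)^{-1/2}\|N(\sigma)\|_{V'}\,d\sigma .
\]
The kernel $t^{-1/2}$ belongs to $L^r(0,7)$. Young's convolution inequality, \eqref{goodtime} and \eqref{window} now give
\begin{equation}\label{second}
X_{n+6}\le\tfrac18X_n+G_n+CY_n^2 .
\end{equation}

\medskip
\noindent\emph{Step 4: summation.}
We claim that
\begin{equation}\label{recursion}
X_{n+6}\le\tfrac14X_n+CG_n+C\min\{D_n,D_n^{5/6}\}.
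\end{equation}
If $8C_*Z_n\le X_n+G_n$, this follows from \eqref{first}. Otherwise $Y_n\le(8C_*+1)Z_n$, and \eqref{first}, \eqref{second} together give
\[
X_{n+6}\le\tfrac18X_n+CG_n+C\min\{Z_n,Z_n^2\}.
\]
We have $Z_n^2\le4D_n$ when $D_n\le1$, and $Z_n\le2D_n^{5/6}$ when $D_n\ge1$. This proves \eqref{recursion}.

Since $5/6\le1/r\le1$, we have $\min\{D_n,D_n^{5/6}\}\le D_n^{1/r}$. By \eqref{stab}, $X_0,\dots,X_5\le M$. Almost every time lies in at most seven windows. Minkowski's inequality for finite sums, applied to \eqref{recursion}, thus gives
\[
\Big(\sum_nX_n^r\Big)^{1/r}\le6M+\tfrac14\Big(\sum_nX_n^r\Big)^{1/r}+C\|g\|_{L^r(0,T;L^2)}+C\mathcal D^{1/r}.
\]
This is \eqref{scaled}.
\end{proof}

\begin{remark}
The constant does not depend on $T$. Suppose A1--A3 hold on every interval $(0,T)$, with $u\in L^\infty(0,\infty;L^2)$ and $f\in L^\infty(0,\infty;H^{-1})$. Then $M=\mathcal O(T^{1/2})$. Writing $\langle\cdot\rangle_\infty=\limsup_{T\to\infty}\frac1T\int_0^T\cdot\,dt$, the case $r=1$ gives
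\[
\big\langle\|e\|\big\rangle_\infty\le C\chi^{-1}\big\langle\|g\|\big\rangle_\infty+C\nu^{-5/4}\chi^{-3/4}\big\langle\nu\|\nabla u\|^2+\nu^{-1}\|f\|_{-1}^2\big\rangle_\infty .
\]
\end{remark}

\section{Pointwise error estimates when one solution is more regular}\label{sec:strong}
If either solution has the regularity proposed in \cite{CFLS}, the error can be bounded at each time and no term in $\mathcal D$ is needed. In this section $d=2$ or $3$, $g=\omega R(u)$, and $\|R(\phi)-R(\psi)\|\le q_0\|\phi-\psi\|$ on $L^2$. Assumption A3 is not required. Let $z$ be either $u$ or $v$, and define
\[
\mu=\min\Big\{\chi,\frac{\nu}{2(C_1H)^2}\Big\},\qquad
\beta(t)=\begin{cases}\nu^{-1}\|\nabla z(t)\|^2,&d=2,\\[1mm] \frac{2048}{19683}\nu^{-3}\|\nabla z(t)\|^4,&d=3.\end{cases}
\]

\begin{theorem}\label{point}
Suppose A1 holds, $u$ and $v$ are Leray--Hopf solutions, $s$ is admissible for both, and $\beta\in L^1(s,t_1)$. Let $\alpha\in(0,1]$ and $\Lambda\ge0$ satisfy
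\begin{equation}\label{avg}
\int_\sigma^t(\beta+\omega q_0)\le\Lambda+(1-\alpha)\mu(t-\sigma)\qquad(s\le\sigma\le t\le t_1).
\end{equation}
Then, for $s\le t\le t_1$,
\[
\|e(t)\|\le\exp(\Lambda)\Big(\exp\{-\alpha\mu(t-s)\}\|e(s)\|+\frac{\omega\overline R}{\alpha\mu}\Big),
\]
where $\overline R=\min\{\|R(u)\|_{L^\infty(s,t_1;L^2)},\|R(v)\|_{L^\infty(s,t_1;L^2)}\}$.
\end{theorem}
\begin{proof}
For $d=2$, both time derivatives lie in $L^2(V')$ by \eqref{lady}. For $d=3$, on $(s,t_1)$ we have $z\in L^4(V)$ and $z_t\in L^2(V')$, while the other solution lies in $L^2(V)$ and has its time derivative in $L^{4/3}(V')$. In both cases $z$ is continuous in $L^2$, so $(u,v)$ is continuous in time. Mollifying in time gives $(u,v)'=(u_t,v)+(v_t,u)$.

Subtract this identity from the sum of the two energy inequalities. Since
\[
b(u,u,v)+b(v,v,u)=-b(e,u,e)=-b(e,v,e),
\]
we obtain
\[
\tfrac12(\|e\|^2)'+\nu\|\nabla e\|^2+\chi\|I_He\|^2\le-b(e,z,e)-\omega(R(u),e).
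\]
By \eqref{lady} and Young's inequality, $|b(e,z,e)|\le\frac\nu2\|\nabla e\|^2+\beta\|e\|^2$. By A1, $\mu\|e\|^2\le\chi\|I_He\|^2+\frac\nu2\|\nabla e\|^2$. Finally $\|R(u)\|\le\overline R+q_0\|e\|$. Therefore
\[
(\|e\|^2)'\le-2(\mu-\beta-\omega q_0)\|e\|^2+2\omega\overline R\|e\|.
\]
Apply Lemma \ref{gron}, where $\mathcal E(\sigma,t)\le\exp\{\Lambda-\alpha\mu(t-\sigma)\}$ by \eqref{avg}.
\end{proof}

\begin{remark}
Under \eqref{oldcond} we have $\mu=\chi$, and \eqref{avg} holds with $z=v$, $\Lambda=0$ and $\alpha/2$ in place of $\alpha$. For admissible $t_n$, estimate \eqref{oldbound} thus improves to
\[
\|e(t_{n+1})\|\le\exp\{-\tfrac12\alpha\chi(t_{n+1}-t_n)\}\|e(t_n)\|+\frac{2\omega\overline R}{\alpha\chi}.
\]
Now suppose only that $\nabla z\in L^4(L^2)$ in $3d$, or $\nabla z\in L^2(L^2)$ in $2d$, and that $\mu\ge4\omega q_0$. Then \eqref{avg} holds with $\alpha=1/2$ and $\Lambda=\int_s^{t_1}\beta$. With $z=v$, this is the reduction of regularity asked for in \cite{CFLS}. One may take $\Lambda=1$ if $\beta$ has integral at most $1$ over every subinterval of length at most $4/\mu$. For $z=u$ this is true for all large $\mu$.
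\end{remark}

\section{Optimality of the rates}\label{sec:sharp}
The rate $\chi^{-1}$ in Section \ref{sec:strong} is attained by steady flows. For $0\ne\phi\in\mathcal V$ take $u=\phi/\chi$, $v=0$, $f=-I_H\phi$ and the constant map $\omega R\equiv f-u\cdot\nabla u+\nu\Delta u$. Then $\|e\|=\|\phi\|/\chi$, while $\omega\overline R\le\|\phi\|+\mathcal O(\chi^{-1})$.

The rest of this section shows that the exponents $\gamma(r)$ in \eqref{rates} are also attained.

\begin{theorem}\label{sharp}
Fix a bounded convex domain $\Omega\subset\mathbb R^3$, $\nu>0$, $T>0$ and $1\le r<\infty$. There are $c,K,\chi_0>0$ with the following property. Let $\chi\ge\chi_0$, and let $I_H$ satisfy A1 with $C_1H\le\chi^{-3/2}$; the identity is allowed. Then there are forces $f$, $g$ and Leray--Hopf solutions $u$, $v$ of \eqref{true}, \eqref{nudged} such that $v_0=0$,
\[
M+\mathcal D+\|g\|_{L^\infty(0,T;L^2)}\le K\qquad\text{and}\qquad\|e\|_{L^r(0,T;L^2)}\ge c\,\chi^{-\gamma(r)} .
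\]
\end{theorem}

This is a worst-case statement: the data depend on $\chi$, and $g$ is a prescribed function of $x$ and $t$. The proof occupies the next three subsections. We first work in $\mathbb R^3$, in a frame moving with a vortex of unit size and unit speed. There the viscosity is called $\epsilon$ and the nudging parameter $\kappa$.

\subsection{A travelling vortex}
Let $\Pi$ be the Leray projection on $\mathbb R^3$, $\ez=(0,0,1)$, $\varrho=(y_1^2+y_2^2)^{1/2}$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. A smooth divergence-free field $z$ that is axisymmetric without swirl has $\curl z=\zeta\,\ez\times y$ for a scalar $\zeta(\varrho,y_3)$, and
\begin{equation}\label{axi}
\curl\big[(z-\ez)\cdot\nabla z-\epsilon\Delta z\big]=\big[(z-\ez)\cdot\nabla\zeta-\epsilon\Delta_5\zeta\big]\,\ez\times y .
\end{equation}
Here $\Delta_5=\Delta+\frac2\varrho\partial_\varrho$ is the Laplacian of $\mathbb R^4\times\mathbb R$ acting on functions of $(\varrho,y_3)$.

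Hill's vortex \cite{Hi} is
\[
U_*=\curl(\varphi\,\ez\times y),\qquad\varphi=\begin{cases}\frac54-\frac34|y|^2,&|y|\le1,\\ \frac12|y|^{-3},&|y|\ge1.\end{cases}
\]
It is Lipschitz, with $|U_*|\le C\langle y\rangle^{-3}$ and $|\nabla U_*|\le C\langle y\rangle^{-4}$. Its vorticity is $\frac{15}2\mathbf 1_{\{|y|<1\}}\,\ez\times y$, and $(U_*-\ez)\cdot y=0$ on the unit sphere. It is a steady Euler flow in the moving frame: $\Pi[(U_*-\ez)\cdot\nabla U_*]=0$.

For $0<\epsilon\le1/16$ put $\delta=\sqrt\epsilon$ and
\[
U=j_\delta*U_*,\qquad F=\Pi[(U-\ez)\cdot\nabla U]-\epsilon\Delta U .
\]
Both fields belong to every $H^k(\mathbb R^3)$ and are axisymmetric without swirl.

\begin{lemma}\label{vortex}
We have $F=\Pi\,\nabla\cdot S$ with $\|S\|\le C\epsilon$. Moreover $\curl U=\xi\,\ez\times y$ and $\curl F=\Gamma\,\ez\times y$, where
\[
|\xi|\le C\mathbf 1_{\{|y|\le1+\delta\}},\qquad|\Gamma|\le C\mathbf 1_\Sigma,\qquad\Sigma=\{1-\delta\le|y|\le1+\delta\}.
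\]
The constant $C$ is absolute.
\end{lemma}
\begin{proof}
Mollifying the equation for $U_*$ shows that we may take
\[
S=U\otimes U-j_\delta*(U_*\otimes U_*)-\epsilon\nabla U .
\]
As in \cite{CET}, we write the commutator in terms of increments:
\[
j_\delta*(U_*\otimes U_*)-U\otimes U=\frac12\iint j_\delta(y')j_\delta(y'')\big(U_*(\cdot-y')-U_*(\cdot-y'')\big)^{\otimes2}\,dy'\,dy''.
\]
Its $L^2$ norm is at most $2\delta^2\|\nabla U_*\|_{L^4}^2$. Hence $\|S\|\le C\epsilon$.

By rotation invariance, $j_\delta*(\frac{15}2\mathbf 1_{\{|y|<1\}}y)=\xi(|y|)\,y$ for a radial function $\xi$. This gives the formula for $\curl U$. The function $\xi$ equals $15/2$ for $|y|\le1-\delta$ and vanishes for $|y|\ge1+\delta$. On $\Sigma$ it satisfies $|\xi^{(k)}|\le C\delta^{-k}$ for $k=0,1,2$. By \eqref{axi},
\[
\Gamma=\xi'\,\frac{(U-\ez)\cdot y}{|y|}-\epsilon\Big(\xi''+\frac4{|y|}\xi'\Big).
\]
Since $U_*$ is Lipschitz and $(U_*-\ez)\cdot y=0$ on the unit sphere, $|(U-\ez)\cdot y|\le C\delta$ on $\Sigma$. As $\epsilon=\delta^2$, the bound for $\Gamma$ follows.
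\end{proof}

\subsection{The nudged solution started from rest}
In the moving frame, nudging toward $U$ from rest with complete observations is the problem
\begin{equation}\label{wakeeq}
W_\tau+\Pi[(W-\ez)\cdot\nabla W]-\epsilon\Delta W=F+\kappa(U-W),\qquad W(0)=0 .
\end{equation}
The field $U$ is a steady solution of this equation. For small $\kappa$, however, $W$ never comes near it.

\begin{lemma}\label{wake}
There are absolute constants $\kappa\in(0,1/2)$ and $c,C>0$ such that, for $0<\epsilon\le\kappa^{14}$, problem \eqref{wakeeq} has a global smooth solution, lying in every $H^k(\mathbb R^3)$. For all $\tau\ge0$,
\[
\|U-W(\tau)\|_{L^2(B(0,1))}\ge c,\qquad\|W(\tau)\|_{H^1}\le C,\qquad|\curl W(y,\tau)|\le C\exp(-c|y|).
\]
\end{lemma}
\begin{proof}
Until $\kappa$ is fixed, all constants are independent of $\kappa$ and $\epsilon$. By the classical local theory, \eqref{wakeeq} has a unique solution in every $H^k$, and it continues as long as $\|W\|_{L^\infty}$ stays bounded. By uniqueness it is axisymmetric without swirl. Consider an interval $[0,\tau_1]$ on which $\|W\|_{L^\infty}\le1/2$. We show that $\|W\|_{L^\infty}\le1/4$ there.

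\medskip
\noindent\emph{Step 1: the vorticity.}
Write $\curl W=\zeta\,\ez\times y$. By \eqref{axi},
\[
\mathcal A\zeta=\kappa\xi+\Gamma,\qquad\mathcal A=\partial_\tau+(W-\ez)\cdot\nabla-\epsilon\Delta_5+\kappa .
\]
Viewed on $\mathbb R^5$, the operator $\mathcal A$ is uniformly parabolic with smooth bounded coefficients. The comparison principle therefore holds for bounded functions, and $\zeta$ is bounded because $|\zeta|\le C\|\nabla^2W\|_{L^\infty}$.

By Lemma \ref{vortex} there are smooth radial functions $s_1\ge|\xi|$ and $s_2\ge|\Gamma|$, bounded by $C$ and supported in $|y|\le2$, with $\int_{\mathbb R^3}s_2\le C\delta$. Let $\zeta_1,\zeta_2\ge0$ be the bounded solutions of $\mathcal A\zeta_1=\kappa s_1$ and $\mathcal A\zeta_2=s_2$ with zero initial values. Then $|\zeta|\le\zeta_1+\zeta_2$.

To build a barrier, put $h=2-\tanh y_3$ and $m=\exp(-\kappa\langle y\rangle/4)$. We have
\[
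h'=-\sech^2y_3,\qquad|h''|\le2\sech^2y_3,\qquad|\nabla m|\le\tfrac\kappa4m,\qquad\Delta_5m\le\tfrac{\kappa^2}{16}m .
\]
Since $1-W_3\ge1/2$ and $|W-\ez|\le3/2$,
\[
\mathcal A(hm)\ge\Big(\frac12-2\epsilon-\frac{\epsilon\kappa}2\Big)m\sech^2y_3+\Big(1-\frac38-\frac{\epsilon\kappa}{16}\Big)\kappa hm\ge\frac14m\sech^2y_3 .
\]
The right side is bounded below on $|y|\le2$ by a positive absolute constant. As $1\le h\le3$, comparison gives
\begin{equation}\label{barrier}
\zeta_1\le C\kappa m,\qquad\zeta_2\le Cm .
\end{equation}
By interior parabolic estimates, the derivatives of $\zeta_i$ also decay exponentially. We may thus integrate their equations over $\mathbb R^3$. The drift is divergence free, and
\[
\int_{\mathbb R^3}\Delta_5\zeta_i\,dy=-4\pi\int_{\mathbb R}\zeta_i|_{\varrho=0}\,dy_3\le0 .
\]
Using $\delta\le\kappa^7$, we find
\begin{equation}\label{mass}
\int_{\mathbb R^3}\zeta_1\le C,\qquad\int_{\mathbb R^3}\zeta_2\le C\delta/\kappa\le C\kappa^6 .
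\end{equation}

\medskip
\noindent\emph{Step 2: the energy.}
We have $U=\curl\Psi$, where $\Psi=j_\delta*(\varphi\,\ez\times y)$ and $|\Psi|\le C\langle y\rangle^{-2}$. Thus
\[
|(U,W)|=|(\Psi,\curl W)|\le C\int_{\mathbb R^3}\langle y\rangle^{-1}(\zeta_1+\zeta_2)\,dy\le C\kappa^{1/3}.
\]
Here we used \eqref{barrier} for $\zeta_1$ on $|y|\le\kappa^{-1/3}$, and \eqref{mass} for the rest. Test \eqref{wakeeq} with $W$ and use $|(F,W)|\le\|S\|\|\nabla W\|\le\epsilon\|\nabla W\|^2+C\epsilon$. This gives
\[
\tfrac12(\|W\|^2)'+\kappa\|W\|^2\le C\kappa^{4/3}+C\epsilon,\qquad\text{hence}\qquad\|W\|\le C\kappa^{1/6}.
\]

\medskip
\noindent\emph{Step 3: the maximum of the velocity.}
Let $\rho>0$. By Newton's theorem on radial mass distributions, the Biot--Savart kernel minus its convolution with $j_\rho$ vanishes for $|y|>\rho$ and is bounded by $C|y|^{-2}$. Splitting $W=j_\rho*W+(W-j_\rho*W)$, we obtain
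\[
|W(y)|\le C\rho^{-3/2}\|W\|+C\int_{|y'|<\rho}|y'|^{-2}\,|\curl W(y-y')|\,dy' .
\]
Now $|\curl W|\le|y|\zeta_1+|y|\zeta_2$. By \eqref{barrier} and \eqref{mass},
\[
|y|\zeta_1\le C,\qquad\int_{\mathbb R^3}(|y|\zeta_2)^6\le\sup\big(|y|^6\zeta_2^5\big)\int_{\mathbb R^3}\zeta_2\le C .
\]
H\"older's inequality gives $\|W\|_{L^\infty}\le C(\rho^{-3/2}\kappa^{1/6}+\rho+\rho^{1/2})$. With $\rho=\kappa^{1/12}$ this is at most $C\kappa^{1/24}$.

Fix $\kappa$ so small that this bound is at most $1/4$, and that
\[
\|W\|+\|U-U_*\|\le C\kappa^{1/6}\le\tfrac12\|U_*\|_{L^2(B(0,1))}.
\]
By continuity in $\tau$, the solution is global and all the estimates hold for every $\tau\ge0$. The last display gives the lower bound on $U-W$. The bounds on $\curl W$ and on $\|\nabla W\|=\|\curl W\|$ follow from \eqref{barrier}.
\end{proof}

\subsection{Transfer to the bounded domain}
\begin{proof}[Proof of Theorem \ref{sharp}]
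After rescaling time and velocity by $\nu$, we may take $\nu=1$. Constants may now depend on $\Omega$, $T$, $r$ and the original $\nu$, but not on $\chi$.

\medskip
\noindent\emph{Step 1: parameters.}
Let $\rho_1=\rho_0/5$ and $\epsilon_0=\min\{\kappa^{14},\rho_1/2\}$. For $0<\epsilon\le\epsilon_0$ define
\[
\ell=\Big(\frac\kappa{\epsilon\chi}\Big)^{1/2},\qquad t_*=\epsilon\ell^2=\frac\kappa\chi,\qquad a=\frac{\ell^{1/2}}\epsilon,\qquad T_*=\frac{\ell^2}{a^2}=\epsilon^2\ell .
\]
These will be the radius of the vortex, its turnover time, the size of its $L^2$ norm, and the duration of the construction. We choose $\epsilon$ as follows.
\begin{itemize}
\item If $r\le6/5$, take $\epsilon=\epsilon_0$. Then $\ell$ and $T_*$ are constant multiples of $\chi^{-1/2}$, and $a$ is a constant multiple of $\chi^{-1/4}$.
\item If $r>6/5$, take $\epsilon=(\kappa/\chi)^{1/5}$. Then $\ell=(\kappa/\chi)^{2/5}$, $a=1$ and $T_*=(\kappa/\chi)^{4/5}$.
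\end{itemize}
In both cases, for large $\chi$ we have $\epsilon\le\epsilon_0$, $a\le1$, $\ell\le\min\{1,\rho_1\}$, $T_*\le T$ and
\begin{equation}\label{size}
aT_*^{1/r}\ge c\chi^{-\gamma(r)} .
\end{equation}

For $0\le t\le T_*$ put $\tau=t/t_*$ and $y=x/\ell-\tau\ez$, and define
\[
\hat u=\frac\ell{t_*}U(y),\qquad\hat v=\frac\ell{t_*}W(y,\tau),\qquad\hat S=\frac{\ell^2}{t_*^2}S(y),\qquad\hat f=\Pi\,\nabla\cdot\hat S .
\]
On $\mathbb R^3$ these fields satisfy
\begin{equation}\label{hat}
\hat u_t+\Pi(\hat u\cdot\nabla\hat u)-\Delta\hat u=\hat f,\qquad\hat v_t+\Pi(\hat v\cdot\nabla\hat v)-\Delta\hat v=\hat f+\chi(\hat u-\hat v).
\end{equation}
The centre of the vortex travels the distance $\ell T_*/t_*=\epsilon\le\rho_1/2$. For $z=\hat u$ and $z=\hat v$, Lemmas \ref{vortex} and \ref{wake} give
\begin{equation}\label{hatbounds}
\|z\|\le Ca,\qquad\|\nabla z\|+\|\hat S\|\le Ca/\ell,\qquad\|\hat u-\hat v\|_{L^2(B(0,3\rho_1))}\ge ca .
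\end{equation}
Since $t_*^{-1}=a\ell^{-5/2}$, they also give
\begin{equation}\label{far}
|\curl z|\le C\ell^{-5/2}\exp(-c/\ell)\le C\qquad\text{for }|x|\ge\rho_1 .
\end{equation}

\medskip
\noindent\emph{Step 2: a divergence-free cutoff.}
Fix $\theta\in C_c^\infty(B(0,4\rho_1))$ with $\theta=1$ on $B(0,3\rho_1)$. With $\mathcal K=\curl(-\Delta)^{-1}$, define
\[
Ez=\curl(\theta\,\mathcal Kz)=\theta\,\Pi z+\nabla\theta\times\mathcal Kz .
\]
Then $E\Pi=E$. We have $\|\mathcal Kz\|_{L^6}+\|\nabla\mathcal Kz\|\le C\|z\|$, and $\mathcal K\nabla\cdot$ is bounded on $L^2$. Hence
\begin{equation}\label{Ebounds}
\|Ez\|\le C\|z\|,\qquad\|\nabla Ez\|\le C\|z\|_{H^1},\qquad\|E\hat f\|_{-1}\le C\|\hat S\| .
\end{equation}
Set $u=E\hat u$ and $v=E\hat v$. These are smooth, take values in $\mathcal V$, and coincide with $\hat u$, $\hat v$ on $B(0,3\rho_1)$. Also $v(0)=0$.

For $z=\hat u$ or $\hat v$, let $\pi_z=(-\Delta)^{-1}\nabla\cdot\nabla\cdot(z\otimes z)$, so that $\Pi(z\cdot\nabla z)=z\cdot\nabla z+\nabla\pi_z$. Applying $E$ to \eqref{hat} gives
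\begin{align*}
u_t+u\cdot\nabla u-\Delta u+\nabla(\theta\pi_{\hat u})&=E\hat f+\mathcal N(\hat u),\\
v_t+v\cdot\nabla v-\Delta v+\nabla(\theta\pi_{\hat v})&=E\hat f+\mathcal N(\hat v)+\chi e,
\end{align*}
where
\begin{align*}
\mathcal N(z)={}&\big(Ez\cdot\nabla Ez-\theta\,z\cdot\nabla z\big)-\curl\big(2\nabla\theta\cdot\nabla\mathcal Kz+(\Delta\theta)\,\mathcal Kz\big)\\
&+\pi_z\nabla\theta-\nabla\theta\times\mathcal K\nabla\cdot(z\otimes z).
\end{align*}
Each of these four terms is supported in the shell $A=\{3\rho_1\le|x|\le4\rho_1\}$. We claim that $\|\mathcal N(z)\|\le C$.

Let $A'=\{2\rho_1<|x|<5\rho_1\}$. We have $-\Delta\mathcal Kz=\curl z$ and $\|\mathcal Kz\|_{L^6}\le C$. By \eqref{far} and interior elliptic regularity, $\|\mathcal Kz\|_{W^{2,4}(A')}\le C$. So $z=\curl\mathcal Kz$ and $Ez$ are bounded in $W^{1,4}(A')\subset L^\infty(A')$. This bounds the first two terms.

The functions $\pi_z$ and $\mathcal K\nabla\cdot(z\otimes z)$ are combinations of double Riesz transforms of $z\otimes z$. The part of $z\otimes z$ in $A'$ is bounded in $L^2$. The remaining part is bounded in $L^1$ and lies at distance at least $\rho_1$ from $A$, where the kernels are bounded. This bounds the last two terms and proves the claim.

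\medskip
\noindent\emph{Step 3: the data.}
On $[0,T_*]$ define
\[
f=E\hat f+\mathcal N(\hat v)+\chi(I-I_H)e,\qquad g=\mathcal N(\hat v)-\mathcal N(\hat u)+\chi(I-I_H)e .
\]
Then $u$ and $v$ solve \eqref{true} and \eqref{nudged}, with energy equality. By A1, \eqref{hatbounds} and \eqref{Ebounds},
\[
\chi\|(I-I_H)e\|\le\chi C_1H\|\nabla e\|\le C\chi^{-1/2}a/\ell\le C .
\]
Thus $\|u\|+\|g\|\le C$ on $[0,T_*]$, and
\[
\int_0^{T_*}\big(\|\nabla u\|^2+\|f\|_{-1}^2\big)\,dt\le CT_*\big(a^2/\ell^2+1\big)\le C .
\]
For $t>T_*$ set $f=g=0$, and continue $u$ and then $v$ as Leray--Hopf solutions. The energy inequality for $u$ shows that $M+\mathcal D\le C$ on $[0,T]$. Finally, $\|e(t)\|\ge ca$ on $[0,T_*]$ by \eqref{hatbounds}, and \eqref{size} completes the proof.
\end{proof}

\section{Conclusion}
On bounded convex domains in $3d$, and under the resolution condition $2(C_1H)^2\chi\le\nu$, nudging corrects an omitted term with no regularity beyond that of Leray--Hopf solutions. For an omitted term bounded in $L^2$, Section \ref{sec:weak} gives a mean error $\mathcal O(\chi^{-3/4})$ and a root mean square error $\mathcal O(\chi^{-2/5})$. Section \ref{sec:sharp} shows that these rates, and all the others in \eqref{rates}, are the exact worst-case rates over data bounded in the energy norms. In particular, a root mean square bound $\mathcal O(\chi^{-1/2})$ cannot follow from energy bounds alone. Section \ref{sec:strong} gives the pointwise rate $\mathcal O(\chi^{-1})$ under the hypotheses of \cite{CFLS}, and a pointwise estimate in the weaker regularity classes proposed there. We have not determined whether a single flow, independent of $\chi$, can attain the rates \eqref{rates}, or whether they improve for smooth body forces.

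\begin{thebibliography}{99}
\bibitem{AOT} A. Azouani, E. Olson, E. S. Titi, Continuous data assimilation using general interpolant observables, J. Nonlinear Sci. 24 (2014) 277--304.
\bibitem{BP} A. Biswas, R. Price, Continuous data assimilation for the three-dimensional Navier--Stokes equations, SIAM J. Math. Anal. 53 (2021); arXiv:2003.01329.
\bibitem{CHL} E. Carlson, J. Hudson, A. Larios, Parameter recovery for the 2 dimensional Navier--Stokes equations via continuous data assimilation, SIAM J. Sci. Comput. 42 (2020) A250--A270.
\bibitem{CFL} N. Chen, A. Farhat, E. Lunasin, Data assimilation with model error: analytical and computational study for Sabra shell model, Physica D 443 (2023) 133552.
\bibitem{CDK} A. Cheskidov, M. Dai, L. Kavlie, Determining modes for the 3D Navier--Stokes equations, Physica D 374--375 (2018) 1--9.
\bibitem{CFLS0} A. \c{C}{\i}b{\i}k, R. Fang, W. Layton, F. Siddiqua, Adaptive parameter selection in nudging based data assimilation, Comput. Methods Appl. Mech. Engrg. 433 (2025) 117526.
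\bibitem{CFLS} A. \c{C}{\i}b{\i}k, R. Fang, W. Layton, F. Siddiqua, Data assimilation with model errors, arXiv:2504.16291 (2025).
\bibitem{CET} P. Constantin, W. E, E. S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, Comm. Math. Phys. 165 (1994) 207--209.
\bibitem{DLR} A. Diegel, X. Li, L. G. Rebholz, Analysis of continuous data assimilation with large (or even infinite) nudging parameters, arXiv:2408.00396 (2024).
\bibitem{Fe} E. Feireisl, Data assimilation for the barotropic Navier--Stokes system, arXiv:2603.20440 (2026).
\bibitem{GNT} B. Garc\'ia-Archilla, J. Novo, E. S. Titi, Uniform in time error estimates for a finite element method applied to a downscaling data assimilation algorithm for the Navier--Stokes equations, SIAM J. Numer. Anal. 58 (2020) 410--429.
\bibitem{Hi} M. J. M. Hill, On a spherical vortex, Phil. Trans. Roy. Soc. London A 185 (1894) 213--245.
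\bibitem{LPW} A. Larios, A. Pakzad, N. White, Data assimilation in large eddy simulation: addressing model-observation mismatch from Navier--Stokes data, arXiv:2508.07492 (2025).
\bibitem{LS} W. Li, D. Sanz-Alonso, Continuous data assimilation with learned surrogate dynamics, arXiv:2606.00480 (2026).
\bibitem{NW} J. Newey, J. P. Whitehead, Asymptotic approximation of sensitivities in finite dimensional continuous data assimilation with application to parameter estimation, arXiv:2610.02686 (2026).
\bibitem{Se} J. Serrin, The initial value problem for the Navier--Stokes equations, in: Nonlinear Problems, Univ. of Wisconsin Press, 1963, pp. 69--98.
\bibitem{Te} R. Temam, Navier--Stokes Equations: Theory and Numerical Analysis, North-Holland, 1977.
\bibitem{TV} E. S. Titi, C. Victor, On the inadequacy of nudging data assimilation algorithms for non-dissipative systems, arXiv:2411.08273 (2024).
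\bibitem{UY} M. R. Ukhovskii, V. I. Yudovich, Axially symmetric flows of ideal and viscous fluids filling the whole space, J. Appl. Math. Mech. 32 (1968) 52--61.
\end{thebibliography}
\end{document}
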